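# Anytime Markov Testing: Exploiting Rarely Visited Contexts in a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov property underlies most methods for learning from sequences. Existing guarantees for testing it are asymptotic, or wait for the process to mix so that every context delivers its share of samples. Rarely visited contexts can make this wait arbitrarily long. We propose a test that never waits. It fixes the duration of each epoch, takes whatever each context has produced, and weights contexts by their random batch sizes. We prove a sample path guarantee and then analyze the wall time. On $n$ symbols, $\widetilde\Theta(n^{7/4}/\varepsilon)$ steps of one trajectory are necessary and sufficient to distinguish a Markov chain from a second-order chain that is $\varepsilon$-far from every Markov chain. No mixing, stationarity, reversibility or irreducibility is assumed under either hypothesis.

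## 1 Introduction

Questions about a sequential source are of two kinds. One can ask whether the source equals a given model, or whether it has the structure that a whole family of models presupposes. This paper concerns the second kind, in its most basic form: does the next symbol depend on the past only through the current symbol? The question goes back to Bartlett (1951) and Anderson & Goodman (1957). To our knowledge, the trajectory length needed to answer it has remained unknown.

The obstacle is that the tester does not choose which *contexts*, or pairs of consecutive symbols, it samples. Each context behaves like a worker that returns one sample per visit. In a trajectory much shorter than $n^2$, almost all of these workers are stragglers. Moreover, the samples themselves decide which workers report next. A second-order chain can even run for about $n^2$ steps without repeating a context.

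Our starting point is the Anytime MiniBatch method of Ferdinand et al. (2019) for distributed optimization. That method fixes the time of an epoch, lets the batch sizes be random, and multiplies each worker's average by its batch size. We do the same with contexts. The resulting statistic is linear in the raw counts of each of its four data epochs, so its errors are martingales however the batch sizes arise. We call the method the *Anytime Markov Test* (AMT).

We show that AMT succeeds after $\widetilde O(n^{7/4}/\varepsilon)$ steps and that every test needs $\Omega(n^{7/4}/\varepsilon)$ steps. Thus, for constant $\varepsilon$, the Markov property can be tested with far fewer observations than a Markov chain has parameters, whatever the mixing time.

## 2 Related work

Classical tests and estimators of Markov order have asymptotic guarantees (Anderson & Goodman, 1957; Csiszár & Shields, 2000), as does the test of Shi et al. (2020) for decision processes. Finite-sample work on one trajectory has concentrated on identity to a *known* chain (Daskalakis et al., 2018; Cherapanamjeri & Bartlett, 2019; Wolfer & Kontorovich, 2020; Fried & Wolfer, 2022). We use the distance that Daskalakis et al. derived from Kazakos (1978). Cherapanamjeri & Bartlett avoid hitting times by partitioning a known symmetric chain, and ask about richer sequential models. We also decompose the state space, but must do so from the data.

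The closest results concern independent samples. Canonne et al. (2018) show that testing conditional independence on $[n]^3$ at constant distance takes $\Theta(n^{7/4})$ samples. Seyfried et al. (2025) treat separation in conditional mutual information. Applying such tests to a thinned trajectory multiplies their cost by the mixing time. We remove that factor and the assumption that it is finite. Our statistic is related to the degree-four estimator of Canonne et al., its weights adapt the flattening of Diakonikolas & Kane (2016), and our lower bound is a reduction from the independent problem.

## 3 System model and algorithm

The alphabet has at most $n$ symbols. The initial symbols $X_0,X_1$ are arbitrary. The context at step $t\ge1$ is $F_t=(X_{t-1},X_t)$, and given the past, $X_{t+1}$ has an unknown law $p_{F_t}$. The source is *Markov* if $p_{(x,y)}=Q(y,\cdot)$ for some stochastic matrix $Q$.

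For a stochastic matrix $Q$, define a matrix indexed by contexts by
$$M_Q\big((x,y),(y,z)\big)=\sqrt{p_{(x,y)}(z)\,Q(y,z)},$$
with zeros elsewhere. The row sums of $M_Q^t$ are the Bhattacharyya coefficients between the two laws of $t$-step trajectories. The source is *$\varepsilon$-far from Markov* if the spectral radius satisfies $\rho(M_Q)\le1-\varepsilon$ for every $Q$. A test must accept Markov sources and reject $\varepsilon$-far sources, each with probability at least $2/3$.

Put $L=\log(n/\varepsilon)$ and $\Lambda_i=L^{c_i}$. The absolute constants $c_1,\dots,c_6$ are chosen in this order, each large in terms of its predecessors. Since $n$ is only an upper bound on the alphabet size, we may assume that $n$ is large and $n\ge\Lambda_6$. This costs at most a polylogarithmic factor.

Let $T_0=\lceil\Lambda_5n^{7/4}/\varepsilon\rceil$. Before seeing data, AMT draws a geometric deadline $T\ge1$ with mean $T_0$. It rejects if $T\notin[T_0/20,3T_0]$. Otherwise it reads $X_0,\dots,X_{T+1}$ and runs three phases, summarized in App. A.

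**Compute Phase:** For a time interval $J$ and $x\ne y$, delete from $(X_t)_{t\in J}$ all symbols except $x,y$. Let $a_J(x,y)$ be the number of changes of value in what remains, and set $a_J(x,x)=\infty$.

A *schedule* consists of a partition of $\{1,\dots,T\}$ into seven intervals $B_0,\dots,B_6$, called epochs, a symbol $o$, and an integer $1\le s\le T$. AMT examines every schedule. Define
$$Y_k(r)=\{y:a_{B_k}(o,y)\ge r\},\qquad Y=Y_6(s),\qquad \nu=|Y|,\qquad R_y=Y\times\{y\}\quad(y\in Y).$$
The batch size $N_j(u)$ counts the steps $t\in B_j$ with $F_t=u$, and $N_j(E)=\sum_{u\in E}N_j(u)$.

Within a schedule, successors outside $Y$ are merged into one symbol $\bot$. For $z\in Y\cup\{\bot\}$, let $V_j(u,z)$ count the steps of $B_j$ with context $u$ and successor $z$. Put $K_j(y,z)=\sum_{u\in R_y}V_j(u,z)$.

Epochs 0 and 5 supply weights. For $u\in R_y$, set
$$b_y=N_0(R_y),\qquad \omega_y=1+\frac{b_y}{\nu},\qquad A_u=1+N_0(u),\qquad C_y=1+\sum_{u\in R_y}\frac{N_0(u)N_5(u)}{A_u},$$
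$$w_{yz}=\frac{\omega_y}{1+K_0(y,z)},\qquad \beta_{uz}=\frac1{A_u+w_{yz}},\qquad \gamma_{uz}=w_{yz}\beta_{uz}\le1.$$
Call $y$ and the contexts in $R_y$ *active* if $b_y\ge n^{3/4}$. The statistic is
$$Z=\sum_{y\text{ active}}\sum_z\frac{w_{yz}}{C_y}\sum_{u,v\in R_y}\beta_{uz}\beta_{vz}\big[N_3(v)V_1(u,z)-N_1(u)V_3(v,z)\big]\big[N_4(v)V_2(u,z)-N_2(u)V_4(v,z)\big].$$
Each bracket is a difference of two empirical frequencies multiplied by their batch sizes.

**Check Phase:** A schedule is *regular* if it satisfies four conditions.

- **(R1)** $N_j(u)\le\Lambda_1(1+N_{j'}(u))$ for all $u\in Y^2$ and all $j,j'$. For $j,j'\le5$, the same comparison holds for each $N_j(R_y)$ and each $K_j(y,z)$.

- **(R2)** $\gamma_{uz}V_j(u,z)\le\Lambda_2$ for active $u$, all $z$ and $1\le j\le4$. For $(j,j')\in\{(1,2),(3,4)\}$,
$$\sum_{u\text{ active}}\sum_z\gamma_{uz}^2V_j(u,z)V_{j'}(u,z)\le\Lambda_2\nu.$$

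- **(R3)** For active $y$ and the same two pairs $(j,j')$,
$$\sum_{u\in R_y}\frac{N_j(u)N_{j'}(u)}{A_u}\le\Lambda_2C_y,\qquad \frac{\omega_y\sqrt\nu}{\Lambda_2}\le C_y\le\Lambda_2\sum_{u\in R_y}\frac{N_3(u)N_4(u)}{A_u+\omega_y}.$$

- **(R4)** The following holds for any five distinct epochs $j,j',k,l,l'$. Call $u$ *light* if $N_k(u)<2\Lambda_1$. Let $U_x$ be the set of all light contexts with first symbol $x$. Let $D$ be the union of the $U_x$ with $x\in Y_k(\sqrt s)$ and $N_l(U_x)\ge n^{3/4}$. For $u\in U_x$, put
$$\kappa(u)=\frac{N_l(U_x)}{1+\sum_{v\in U_x}N_l(v)N_{l'}(v)}.$$
Give each visit to $u\in D$ in epoch $j$ the weight $\kappa(u)N_{j'}(u)$, and let $\lambda=\lceil\sqrt n\rceil$. In epoch $j$ we require:
  - every run of at most $\lambda$ successive visits to $D$ has weight at most $\Lambda_2\lambda$;
  - every run of exactly $\lambda$ such visits has weight at least $\lambda/\Lambda_2$;
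  - light contexts in $Y^2\setminus D$ receive at most $\Lambda_2\nu n^{3/4}$ visits.

Condition (R4) says that any two epochs keep meeting each other. A schedule *passes* if it is regular and $Z\le\Lambda_3\sqrt\nu$.

**Decision Phase:** An *assignment* sends each symbol $y$ to a passing schedule, whose set we denote by $Y[y]$, or leaves it unassigned, with $Y[y]=\emptyset$. Its cost is
$$n^{3/4}\sum_{\text{schedules used}}|Y|\;+\;\#\big\{t\le T:(X_{t-1},X_t,X_{t+1})\notin Y[X_t]^3\big\}.\tag{1}$$
A *long loop* is an interval of steps $[t,t')$ with $F_t=F_{t'}$ and $t'-t\ge\ell_0:=\lceil L^3/\varepsilon\rceil$. AMT accepts if it finds an assignment of cost at most $\Lambda_4n^{7/4}$ and long loops cover at least half of the $T$ steps.

## 4 Analysis

We first bound the dependence accumulated along the observed path, for any second-order source. We then show that Markov sources have cheap assignments. The distance assumption is used only in Sec. 5.

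### 4.1 Preliminaries

Unless stated otherwise, we condition on $T\in[T_0/20,3T_0]$. Then $T\le n^2/\varepsilon$, so $\log T=O(L)$.

We write $f\lesssim g$ for $f\le L^{O(1)}g$, and $f\asymp g$ if this holds in both directions. The hidden exponents never depend on $c_5,c_6$, so any fixed positive power of $n$ that we use dominates the hidden factors.

"With high probability" (w.h.p.) means with failure probability $e^{-cL}$, where the absolute constant $c$ can be taken as large as needed. Such statements survive union bounds over schedules, contexts and time intervals.

**Lemma 1.** *Let $\xi_1,\dots,\xi_T$ be adapted, with $|\xi_t|\le b$. Let $\Sigma=\sum_t\xi_t$, let $\bar\Sigma=\sum_t\mathbb E[\xi_t\mid\text{past}]$ be its compensator, and let $W=\sum_t\mathbb E[\xi_t^2\mid\text{past}]$. For $k\ge1$, outside probability $O(Te^{-k})$:*

1. *if all $\xi_t\ge0$, then $\Sigma\le2\bar\Sigma+2bk$ and $\bar\Sigma\le2\Sigma+2bk$;*
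2. *$|\Sigma-\bar\Sigma|\le3(\sqrt{kW}+bk)$.*

Part 1 follows from the exponential supermartingales given by $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Part 2 is the inequality of Freedman (1975), with a union bound over $\lceil W/b^2\rceil$.

*Decoupling the epochs.* Generate $X_{t+1}$ from $F_t$ and an independent uniform variable. Fix a schedule and an initial context for each epoch, and run each epoch on its own uniform variables. These seven runs are independent, and the true epochs coincide with one of at most $n^{14}$ such systems.

In proving a w.h.p. statement we may therefore treat the epochs as independent. When we apply Lemma 1 in one epoch, we condition on the others, so the coefficients and the bound $b$ may depend on them. The compensator of $V_j(u,z)$ is
$$\bar V_j(u,z)=N_j(u)p_u(z).$$

### 4.2 Sample path analysis

Let $S$ be obtained from $Z$ by replacing each $V_j$ with $\bar V_j$:
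$$S=\sum_{y\text{ active}}\sum_z\frac{w_{yz}}{C_y}\sum_{u,v\in R_y}\beta_{uz}\beta_{vz}N_1(u)N_2(u)N_3(v)N_4(v)\big(p_u(z)-p_v(z)\big)^2.$$
For all batch sizes, $S$ is nonnegative, and it is zero for a Markov source.

**Lemma 2.** *W.h.p., every regular schedule satisfies $|Z-S|\lesssim\sqrt\nu+\sqrt S$.*

Only contexts seen in two epochs contribute to $S$. The next lemma shows that a source cannot hide its dependence in the others.

**Lemma 3.** *Fix a schedule and epochs as in (R4). For each $\nu$, let $\mathcal E_\nu$ be a family of $e^{O(\nu L)}$ sets of contexts, determined by the source and the epochs other than $j,j'$. W.h.p., if the schedule is regular and $|Y|=\nu$, then every $E\in\mathcal E_\nu$ with $E\subseteq Y^2$ satisfies*
$$N_j(E)\lesssim N_{j'}(E)+\nu n^{3/4}.\tag{2}$$
*If, in addition, all contexts in $E$ are light, then*
$$N_j(E)^2\lesssim\nu^2\Big(\sum_{u\in E}N_j(u)N_{j'}(u)+n^{3/2}\Big).\tag{3}$$

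Inequality (3) is a birthday bound, with the observable condition (R4) taking the place of independence.

Let $h(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$, computed on the full alphabet. Define the accumulated dependence
$$I(T)=\min_v\sum_{t=1}^Th\big(p_{F_t},p_{v(X_t)}\big),$$
where $v$ ranges over maps sending each symbol $y$ to a context ending in $y$. Each such map defines a Markov chain $Q(y,\cdot)=p_{v(y)}$.

**Theorem 4.** *For every second-order source and every initial context, w.h.p. every assignment satisfies $I(T)\lesssim\mathrm{cost}$.*

Theorem 4 is proved in App. B, and Lemmas 2 and 3 in Apps. C and D. The theorem makes the cost an observable upper confidence bound on $I(T)$. It requires no knowledge of the law of the batch sizes.

### 4.3 Analysis for Markov sources

**Theorem 5.** *Suppose the source is Markov. With probability at least $0.8$ over the deadline and the trajectory, $T\in[T_0/20,3T_0]$ and some assignment has cost $\lesssim n^{7/4}$. The hidden exponent does not depend on $c_4$.*

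The proof is in App. E. Several schedules may be needed, because a chain that does not mix can use different groups of symbols at different times.

## 5 Wall time analysis

It remains to show that a source far from Markov accumulates dependence quickly. A spectral radius describes only long-run behavior in general, but it bounds the weight of loops at every length.

**Lemma 6.** *For a Markov source, w.h.p. long loops cover at least half of the steps. For an $\varepsilon$-far source, w.h.p. either they do not, or $I(T)=\Omega(\varepsilon T/L)$.*

**Theorem 7.** *AMT reads at most $(n^{7/4}/\varepsilon)\log^{O(1)}(n/\varepsilon)$ symbols and runs in time polynomial in $n$ and $1/\varepsilon$. From every initial context, it accepts every Markov source and rejects every $\varepsilon$-far source, each with probability at least $2/3$.*

Both are proved in App. F. The next result, proved in App. G, shows that the length is optimal up to the logarithmic factor.

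**Theorem 8.** *There is an absolute $c>0$ such that, for all large $n$ and all $\varepsilon\le c$, every test needs a trajectory of length at least $cn^{7/4}/\varepsilon$.*

## 6 Conclusion

We determined, up to logarithms, the trajectory length needed to test the Markov property against second-order alternatives. With fixed epochs and weighting by batch size, no mixing parameter enters the answer. We have not optimized the logarithmic exponent or the running time, and the optimal length for higher orders remains open.

## A AMT algorithm

1. Draw $T$, and reject if $T\notin[T_0/20,3T_0]$.
2. List the passing schedules.
3. Find an assignment whose cost is within a factor $O(\log n)$ of the minimum.
4. Accept if its cost is at most $\Lambda_4n^{7/4}$ and long loops cover at least half of the steps. Otherwise reject.

There are $O(nT^7)$ schedules. Minimizing (1) is an uncapacitated facility location problem, with schedules as facilities and symbols as clients. The greedy algorithm approximates this problem within a factor $O(\log n)$ in polynomial time (Hochbaum, 1982).

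## B Proof of Theorem 4

Fix a passing schedule, and write $h_Y$ for $h$ after merging the symbols outside $Y$. We first find contexts $v(y)\in R_y$ such that the laws $r_y=p_{v(y)}$ satisfy
$$\sum_{t:F_t\in Y^2}h_Y(p_{F_t},r_{X_t})\lesssim\nu n^{3/4}.\tag{4}$$

**Choosing the representatives.** Lemma 2 and $Z\le\Lambda_3\sqrt\nu$ give $S\lesssim\sqrt\nu$. Also $\beta_{vz}\ge1/(A_v+\omega_y)$. Average over $v\in R_y$ with weights $N_3(v)N_4(v)/(A_v+\omega_y)$, whose total is $\gtrsim C_y$ by (R3). This yields $v(y)$, for each active $y$, such that
$$\sum_{u\text{ active}}\frac{N_1(u)N_2(u)}{A_u}\sigma_u\lesssim\nu^{3/2},\qquad \sigma_u:=\nu A_u\sum_z\gamma_{uz}d_{uz}^2,\tag{5}$$
where $d_{uz}=p_u(z)-r_y(z)$ for $u\in R_y$. For inactive $y$, choose $v(y)$ arbitrarily. By (R1), inactive contexts account for $\lesssim\nu n^{3/4}$ steps of epoch 1.

**Passing to Hellinger distance.** Fix an active $y$. Let $q$ be the average of $p_u$ over $u\in R_y$ with weights $N_1(u)$. For each $z$,
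$$\sum_{u\in R_y}N_1(u)\big(\sqrt{p_u(z)}-\sqrt{r_y(z)}\big)^2\le9\sum_{u\in R_y}N_1(u)\frac{d_{uz}^2}{q(z)+|d_{uz}|}.\tag{6}$$
If $r_y(z)\ge q(z)/2$, this holds termwise, because $p_u(z)+r_y(z)\ge(q(z)+|d_{uz}|)/3$. Otherwise, the weighted average on the left is at most $3q(z)/2$. By Jensen's inequality, the weighted average of the fraction is at least $q(z)/6$, and (6) follows.

By (R1) and Lemma 1,
$$1+K_0(y,z)\lesssim1+N_1(R_y)q(z)\lesssim1+\nu\omega_yq(z).$$
Put $\delta_u=1/A_u+1/\omega_y\le2$. Since $A_u\gamma_{uz}=(1/A_u+1/w_{yz})^{-1}$, we obtain
$$\sigma_u\gtrsim\sum_z\frac{d_{uz}^2}{q(z)+\delta_u/\nu}.$$
Separate the $z$ with $q(z)\ge\delta_u/\nu$ from the rest, and bound $\sum|d_{uz}|$ over the rest by Cauchy–Schwarz. This gives
$$\sum_z\frac{d_{uz}^2}{q(z)+|d_{uz}|}\lesssim\psi_u:=\min\big\{1,\ \sigma_u+\sqrt{\delta_u\sigma_u}\big\}.\tag{7}$$

**Epoch 1.** Define light contexts using $k=0$. A context in $Y^2$ that is not light has $N_2(u)\gtrsim A_u$ by (R1). Hence (5) gives $\sum N_1(u)\sigma_u\lesssim\nu^{3/2}$ over the active contexts of this kind. Condition (R1) also gives $\sum_uN_1(u)\delta_u\lesssim\nu^2$. By Cauchy–Schwarz, these contexts contribute $\lesssim\nu^{7/4}$ to $\sum_uN_1(u)\psi_u$.

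For dyadic $\eta\in[1/(2T),1]$, let $E_\eta$ be the set of active light contexts with $\sigma_u\ge\eta^2$. Given epochs 0 and 6, there are $e^{O(\nu L)}$ possible such sets, indexed by $\eta$ and the map $v$. By (5),
$$\sum_{u\in E_\eta}N_1(u)N_2(u)\lesssim\nu^{3/2}/\eta^2.$$
Thus (3) gives $\eta N_1(E_\eta)\lesssim\nu n^{3/4}$. Since $\psi_u\le3\min\{1,\sqrt{\sigma_u}\}$, summing over $\eta$ bounds the light contribution by $\lesssim\nu n^{3/4}$. With (6) and (7), this proves (4) for the steps of epoch 1.

**The other epochs.** Apply (2), with $j'=1$, to the sets
$$\{(x,y)\in Y^2:h_Y(p_{(x,y)},r_y)\ge\eta\}.$$
Letting $Y$ range over all sets of size $\nu$, along with $v$ and $\eta$, gives a deterministic family of size $e^{O(\nu L)}$. Multiplying by $\eta$ and summing proves (4).

**Combining schedules.** Merging outside symbols loses at most $p(\bot)+r(\bot)$, and $r(\bot)\le2p(\bot)+2h_Y(p,r)$. Therefore
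$$h(p,r)\le3h_Y(p,r)+3p(\bot).$$
Let $Y'\subseteq Y$ be the symbols of $Y$ assigned to this schedule, and consider the steps with $F_t\in Y\times Y'$. By Lemma 1 and a union bound over $Y,Y'$, the sum of $p_{F_t}(\bot)$ over these steps is at most $O(\nu L)$ plus twice the number of them with successor outside $Y$. Those steps are charged in (1).

Every step with $F_t\notin Y[X_t]^2$ is also charged, and contributes at most 2. Give each symbol the representative from its assigned schedule, or an arbitrary one if it has none. Summing (4) over the schedules used proves the theorem. ∎

## C Proof of Lemma 2

Sums in this proof are over active contexts. Put $\Delta_j=V_j-\bar V_j$. For $1\le j\le4$, Lemma 1 with (R1) and (R2) gives
$$\gamma\bar V_j\lesssim1,\qquad \sum_{u\in R_y}\bar V_j(u,z)\lesssim1+K_0(y,z),\qquad \Delta_j^2\lesssim V_j+\bar V_j.\tag{8}$$
For the last bound, use part 2 of the lemma if $V_j+\bar V_j\ge1$. Otherwise $V_j=0$ and $\Delta_j^2\le\bar V_j$.

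Apply part 1 to the sum in (R2), first in epoch 2 and then in epoch 1. The increments are $\lesssim1$ both times, so
$$\sum\gamma^2(V_1+\bar V_1)\bar V_2\lesssim\nu.\tag{9}$$
By (R1), we also have $\beta_{uz}N_j(u)\lesssim1$ and $\gamma_{uz}N_j(u)\lesssim w_{yz}$.

Define
$$\theta_{yz}=\frac1{C_y}\sum_{v\in R_y}\beta_{vz}N_3(v)N_4(v),\qquad H_{yz}=\sum_{v\in R_y}\beta_{vz}N_4(v)V_3(v,z),$$
and let $\bar H$ be $H$ with $\bar V_3$ in place of $V_3$. Then $\theta\lesssim1$ by (R3). By (R1), (8) and Lemma 1,
$$H_{yz},\quad \bar H_{yz},\quad (H_{yz}-\bar H_{yz})^2\ \lesssim\ 1+K_0(y,z).\tag{10}$$

In $Z$, replace first $V_2,V_4$ and then $V_1,V_3$ by their compensators. This writes $Z-S$ as $\sum g_2\Delta_2+\sum g_1\Delta_1$, plus two terms obtained by exchanging epochs $(1,2)$ with $(3,4)$. Here, for $u\in R_y$,
$$g_2(u,z)=\gamma_{uz}\Big(\theta_{yz}V_1(u,z)-\frac{N_1(u)H_{yz}}{C_y}\Big),\qquad g_1(u,z)=\gamma_{uz}N_2(u)\zeta_{uz},$$
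$$\zeta_{uz}=\theta_{yz}p_u(z)-\frac{\bar H_{yz}}{C_y}=\frac1{C_y}\sum_{v\in R_y}\beta_{vz}N_3(v)N_4(v)\big(p_u(z)-p_v(z)\big).$$
The coefficient $g_j$ does not depend on epoch $j$, and $|g_j|\lesssim1+\omega_y/C_y\lesssim1$. By Lemma 1 and symmetry, it suffices to show that $\sum\bar V_jg_j^2\lesssim\nu+S$ for $j=1,2$.

Use $\bar V_1N_2=\bar V_2N_1$ and Cauchy–Schwarz in the sum defining $\zeta$:
$$\sum\bar V_1g_1^2=\sum(\gamma\bar V_2)\,\gamma N_1N_2\zeta^2\le\max(\gamma\bar V_2\theta)\,S\lesssim S.$$
Next, write
$$g_2=\gamma N_1\zeta+\gamma\theta\Delta_1-\gamma N_1(H-\bar H)/C_y.$$
The first term contributes $\lesssim S$ by the same argument. The second contributes $\lesssim\nu$ by (8) and (9). By (8), (10) and (R3), the third contributes
$$\lesssim\sum_{y,z}\frac{w_{yz}^2(1+K_0(y,z))^2}{C_y^2}\le\sum_y\frac{(\nu+1)\omega_y^2}{C_y^2}\lesssim\nu.\qquad∎$$

## D Proof of Lemma 3

By (R1), a context in $Y^2$ that is not light has $N_{j'}(u)\ge1$, and hence $N_j(u)\le2\Lambda_1N_{j'}(u)$. Light contexts outside $D$ are covered by the last part of (R4). We may therefore assume $E\subseteq D$. Then $N_j(u)\le3\Lambda_1^2$ on $E$. Note that $D$ and $\kappa$ do not depend on epochs $j,j'$.

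Let $G(u,v)$ be the expected number of occurrences of $v$ among the next $\lambda$ visits to $D$, for the source started at $u$. Define
$$\mu(v)=\frac1\lambda\sum_{u\in D}\kappa(u)N_j(u)N_{j'}(u)G(u,v).$$
This measure is symmetric in $j,j'$. We compare it with each of the two epochs.

**A concentration step.** Continue epoch $j$ indefinitely with fresh randomness. Let $u_1,u_2,\dots$ be its successive visits to $D$, padded with a dummy context if they end. Put $\alpha_i=\kappa(u_i)N_{j'}(u_i)/\lambda$ for visits inside the epoch, and $\alpha_i=0$ afterwards.

Let $\phi_i$ be functions with values in $[0,1]$, supported on $E$ and known at the $i$-th visit. Set
$$\Sigma=\sum_i\alpha_i\sum_{r=1}^{\lambda}\phi_i(u_{i+r}),\qquad \Sigma'=\sum_i\alpha_i(G\phi_i)(u_i).$$
Group the indices $i$ into consecutive windows of length $\lambda$. Within each window, set the $\alpha_i$ to zero once their total would exceed $\Lambda_2$. This changes nothing on a regular schedule.

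A window's contributions to $\Sigma$ and $\Sigma'$ lie in $[0,\Lambda_2\lambda]$. They are known by the end of the next window, and have the same conditional mean given the history before the window. Apply Lemma 1(1) separately to odd and even windows, with failure exponent a large multiple of $\nu L$. This allows a union bound over $\mathcal E_\nu$, and gives
$$\Sigma+\nu\lambda\asymp\Sigma'+\nu\lambda.\tag{11}$$
If all $\phi_i\le\phi\le1$, then (R4) gives
$$\Sigma\le\Lambda_2\big(\langle\phi,N_j\rangle+\lambda\big).\tag{12}$$
Both statements also hold with $j,j'$ exchanged.

**Proof of (2).** Take $\phi_i=\mathbf 1_E$, so that $\Sigma'=\mu(E)$. Every visit to $D$ in the epoch, after the first $\lambda$, is preceded by a full run. Hence $\Sigma\ge(N_j(E)-\lambda)/\Lambda_2$, and
$$N_j(E)\lesssim\mu(E)+\nu\lambda.\tag{13}$$
In epoch $j'$, (11) and (12) give $\mu(E)\lesssim N_{j'}(E)+\nu\lambda$. This proves (2).

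**Proof of (3).** In epoch $j'$, take $\phi_i=\mathbf 1_E\min\{1,N_j/(3\Lambda_1^2)\}$. This gives
$$\sum_{v\in E}\mu(v)N_j(v)\lesssim\sum_{v\in E}N_j(v)N_{j'}(v)+\nu\lambda.\tag{14}$$
In epoch $j$, take $\phi_i=\mathbf 1_E\min\{1,\mu_i\}$, where $\mu_i=\sum_{i'\le i}\alpha_{i'}G(u_{i'},\cdot)$ increases to $\mu$. Put $\mu_*=\min\{\mu(E),\nu^2\}$. Since $|E|\le\nu^2$, Jensen's inequality gives
$$\Sigma'\ge\sum_{v\in E}\int_0^{\mu(v)}\min\{1,x\}\,dx\ge\frac{\mu_*^2}{2\nu^2}.$$
Combining this with (11), (12) and (14),
$$\mu_*^2\lesssim\nu^2\Big(\sum_{v\in E}N_j(v)N_{j'}(v)+\nu\lambda\Big).$$
Finally $N_j(E)\lesssim\nu^2$, so (13) gives $N_j(E)\lesssim\mu_*+\nu\lambda$. As $\nu\lambda+\lambda^2=O(n^{3/2})$, (3) follows. ∎

## E Proof of Theorem 5

Let $Q$ be the transition matrix, and let $m_J(x)$ count the $t\in J$ with $X_t=x$. We omit the subscript from $m_J$ and $a_J$ when $J=\{1,\dots,T\}$.

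### E.1 Alternations

Fix $x\ne y$. Call a visit to $x$ a success if $y$ is visited before the next return to $x$. By the strong Markov property, these indicators are i.i.d. with some mean $\varphi$, after padding with independent copies if the visits end.

The count $a_J(x,y)$ differs by at most 2 from twice the number of successes in $J$. Apply Lemma 1 to all ranges of visit indices. W.h.p., $1+a_J(x,y)\asymp1+\varphi\,m_J(x)$ for all $J$. Consequently, whenever $a(x,y)\ge n^{0.05}$,
$$1+a_J(x,y)\asymp1+a(x,y)\frac{m_J(x)}{m(x)}.\tag{15}$$

Call a schedule *even* if $s\ge n^{0.1}$ and every epoch contains at least one eighth of the visits to $o$. There is $\Lambda_0=L^{O(1)}$, independent of the $c_i$, with two properties.

**(a)** In an even schedule, if $a(o,y)\ge n^{0.05}$, then $a_{B_j}(o,y)\ge a(o,y)/\Lambda_0$ and $m_{B_j}(y)\ge m(y)/\Lambda_0$ for all $j$.

**(b)** If $a(x,y),a(y,z)\ge r\ge n^{0.05}$, then $a(x,z)\ge r/\Lambda_0$.

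For (a), apply (15) to $(o,y)$ and then to $(y,o)$. For (b), we may assume that the three symbols are distinct. By (15), every interval containing $L^{O(1)}m(y)/r$ visits to $y$ contains both $x$ and $z$. Since $r\le2m(y)$, there are $\gtrsim r$ disjoint such intervals.

### E.2 Every even schedule passes

Let $Y^+=\{y:a(o,y)\ge n^{0.05}\}$. By (a), $Y\subseteq Y_k(\sqrt s)\subseteq Y^+$ for every $k$.

Put $e_j(x,y)=m_{B_j}(x)Q(x,y)$. This is the compensator of $N_j(x,y)$, apart from one context at each end of the epoch. For $x\in Y^+$, the seven $e_j$ agree up to a factor $\Lambda_0$. We write $e$ for any of them, taken from a conditioned epoch when it serves as a coefficient.

Suppose $0\le\phi\lesssim1$ is determined by epochs other than $j$ and supported on contexts beginning in $Y^+$. Lemma 1 gives
$$1+\langle\phi,N_j\rangle\asymp1+\langle\phi,e\rangle.\tag{16}$$
In particular, $1+N_j(u)\asymp1+e(u)$. Now let a set $U$ of such contexts and a number $\alpha\ge1$ be determined by epochs other than $j,j'$. Two applications of (16) give
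$$1+\sum_U\frac{N_jN_{j'}}{\alpha+e}\asymp1+\sum_U\frac{eN_{j'}}{\alpha+e}\asymp1+\Gamma_\alpha(U),\tag{17}$$
where, by Cauchy–Schwarz,
$$\Gamma_\alpha(U):=\sum_U\frac{e^2}{\alpha+e}\ge\frac{e(U)^2}{\alpha|U|+e(U)}.$$

**(R1).** The comparisons for $N_j(u)$ and $N_j(R_y)$ follow from (16). The comparison for $K_j(y,z)$ follows because its compensator is $N_j(R_y)Q(y,z)$. This fixes $c_1$.

**(R2).** Fix an active $y$, and put $d=\min\{\nu,b_y\}$. Since $b_yQ(y,z)$ compensates $K_0(y,z)$,
$$w_{yz}Q(y,z)\lesssim\frac{\omega_y}{b_y}\le\frac2d,\qquad \sum_zw_{yz}Q(y,z)\lesssim\min\Big\{\omega_y,\frac{\nu+1}{d}\Big\}\lesssim1.$$
Hence $\gamma_{uz}V_j(u,z)\lesssim1+w_{yz}Q(y,z)\lesssim1$. Compensating in epochs $j$ and $j'$, the sum in (R2) is
$$\lesssim1+\sum_{y\text{ active}}\Big(\sum_{u\in R_y}\frac{N_j(u)N_{j'}(u)}{A_u^2}\Big)\Big(\sum_zw_{yz}^2Q(y,z)^2\Big).$$
For each $y$, the first factor is $\lesssim d$ and the second is $\lesssim1/d$. The total is $\lesssim\nu$.

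**(R3).** For active $y$ we have $e(R_y)\asymp b_y\ge n^{3/4}$. Hence
$$\Gamma_1(R_y)\ge\Gamma_{\omega_y}(R_y)\gtrsim\frac{b_y^2}{\nu+b_y}\gtrsim\max\{\sqrt n,\ \omega_y\sqrt\nu\}.$$
The two $\Gamma$'s are comparable. This is immediate if $\omega_y\le2$, and otherwise both are $\asymp b_y$. By (17), $C_y$ and the sums in (R3) are all comparable to them.

**(R4).** For $x\in Y^+$, (16) gives $1+N_j(U_x)\asymp1+N_l(U_x)$. Since $Y\subseteq Y_k(\sqrt s)$, this proves the last requirement.

Now let $U_x$ be one of the sets forming $D$. On it, $e\lesssim1$ and $N_{j'}\lesssim1$. Also $e(U_x)\asymp N_l(U_x)\ge n^{3/4}$, so $\Gamma_1(U_x)\gtrsim e(U_x)^2/n\gtrsim\sqrt n$. By (17),
$$\kappa\asymp\frac{e(U_x)}{\Gamma_1(U_x)}\lesssim n^{1/4},\qquad \sum_{U_x}e\,\kappa N_{j'}\asymp e(U_x).$$
Because $e(x,\cdot)$ is proportional to $Q(x,\cdot)$, the expected weight of a transition from $x$ is comparable to the probability that it lies in $D$.

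Thus, on every interval of epoch $j$, the total weight and the number of visits to $D$ have comparable compensators. The increments are $\lesssim n^{1/4}$, while $\lambda\ge\sqrt n$. Lemma 1 gives the first two requirements.

These bounds fix $c_2$. Since $S=0$, Lemma 2 shows that w.h.p. every even schedule passes, once $c_3$ is large enough.

### E.3 A cheap assignment

We use ball growing and a Vitali covering. Let $\mathcal B(o,r)=\{y:a(o,y)\ge r\}$. Consider the values $r=\sqrt n\,\Lambda_0^{-3i}$, $i\ge0$, with $r/\Lambda_0^3\ge n^{0.1}$. There are at least $\log n/(10\log\Lambda_0)$ of them. Ball sizes lie between 1 and $n$, so each $o$ has such a value $r(o)$ with
$$|\mathcal B(o,r(o)/\Lambda_0^3)|\le\Lambda_0^{10}\,|\mathcal B(o,r(o))|.$$

Leave symbols with fewer than 56 visits unassigned. Scan the others in increasing order of $r(o)$, and keep $o$ if $\mathcal B(o,r(o))$ is disjoint from the balls already kept. For each kept $o$, take an even schedule with $s=\lceil r(o)/\Lambda_0^3\rceil$. By (a), its set satisfies
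$$\mathcal B(o,r(o)/\Lambda_0^2)\subseteq Y\subseteq\mathcal B(o,r(o)/\Lambda_0^3).$$
These sets therefore have total size at most $\Lambda_0^{10}n$.

The ball of each scanned $y$ meets the ball of some kept $o$ with $r(o)\le r(y)$. Assign $y$ to that schedule. By (b), $a(o,y)\ge r(o)/\Lambda_0$. By (b) again, $Y[y]$ contains every $x$ with $a(x,y)\ge\sqrt n$. The cost is thus at most
$$\Lambda_0^{10}n^{7/4}+56n+2+2\Xi,\qquad \Xi=\#\{1\le t<T:a(X_t,X_{t+1})<\sqrt n\}.$$

To bound $\Xi$, we remove the conditioning on $T$. Then $X_1,\dots,X_T$ is a chain killed at rate $1/T_0$. Let $\chi(x,y)$ be the probability that this chain, started at $x$, dies before reaching $y$. It is zero if $x=y$ and at least $1/T_0$ otherwise. A union bound over subsequent passages between the two symbols gives
$$\mathbb E\,\Xi\le\sqrt n\;\mathbb E\sum_{t<T}\big[\chi(X_{t+1},X_t)+\chi(X_t,X_{t+1})\big].$$

Fix $y$ and $\eta>0$. From the set $\{x:\chi(x,y)\ge\eta\}$, the chain never reaches $y$ again with probability at least $\eta$. The expected number of transitions from $y$ into this set is therefore at most $1/\eta$. The same holds for transitions from this set to $y$.

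Summing over $y$ and dyadic $\eta$ gives $\mathbb E\,\Xi=O(n^{3/2}L)$. Hence $\Xi=O(n^{3/2}L)$ with probability at least $0.95$. The deadline falls outside its range with probability less than $0.1$. This proves the theorem. ∎

## F Proofs of Lemma 6 and Theorem 7

**Markov sources.** Consider the times $\ell_0,2\ell_0,\dots$ up to $T$. For each $x$, the successors at those times with $X_t=x$ form an initial segment of an i.i.d. sequence with law $Q(x,\cdot)$.

Any two disjoint runs of $\lceil n^{3/4}\rceil$ terms of this sequence share a value w.h.p. To see this, note that symbols of probability at least $1/(2n)$ have total mass at least $1/2$. While the values seen have mass below $1/4$, each draw adds mass at least $1/(2n)$ with probability at least $1/4$. The first run therefore covers mass $\Omega(n^{-1/4})$ w.h.p., and the second run hits it.

So the $\ell_0$ steps after a sampled time lie in a long loop, unless that time is among the first or last $\lceil n^{3/4}\rceil$ sampled visits to its symbol. This leaves $O(n^{7/4}\ell_0)<T/2$ steps uncovered.

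**Far sources.** Fix one of the at most $n^n$ maps $v$, and let $Q(y,\cdot)=p_{v(y)}$. Form $Q'$ by mixing each row with the uniform law, with weight $T^{-2}$. Then $p_{(x,y)}(z)/Q'(y,z)\le nT^2$. Put $\vartheta=1/\log(nT^2)$.

Fix disjoint intervals of length at least $\ell_0$ whose union $J$ has at least $T/4$ steps. Define
$$R=\sum_{t\in J}\log\frac{p_{F_t}(X_{t+1})}{Q'(X_t,X_{t+1})},\qquad H=\sum_{t\in J}h\big(p_{F_t},Q'(X_t,\cdot)\big).$$
A nonnegative matrix satisfies $M^k(u,u)\le\rho(M)^k$. Therefore
$$\mathbb E\big[e^{-R/2};\ \text{all the intervals are loops}\big]\le e^{-\varepsilon T/4}.\tag{18}$$

For $0<r\le nT^2$,
$$r^\vartheta-1\le\vartheta(1-1/r)+9(1-r^{-1/2})^2.$$
For $r\le4$, this follows from $r^\vartheta-1\le\vartheta(r-1)$. For $r>4$, it follows from $e-1<9/4$.

Take $r=p(z)/q(z)$ and average under $p$. The first term on the right sums to $\vartheta\,q(\{p=0\})$, which is bounded by the contribution of $\{p=0\}$ to $h(p,q)$. Thus $\mathbb E_p(p/q)^\vartheta\le1+9h(p,q)$, and
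$$\mathbb E\,e^{\vartheta R-9H}\le1.\tag{19}$$

Split according to whether $R\le\varepsilon T/4$. By (18) and (19), the probability that all the intervals are loops and $H\le\vartheta\varepsilon T/72$ is at most $2e^{-\vartheta\varepsilon T/8}$. The logarithm of the number of choices of $v$ and of the intervals is $n\log n+O(\varepsilon T/L^2)$, which is much smaller than $\vartheta\varepsilon T$. So w.h.p. the event occurs for none of them.

Every finite family of intervals has a disjoint subfamily covering at least half of its union. Hence, if long loops cover half of the steps, every $v$ has $H=\Omega(\varepsilon T/L)$ for some $J$. Since $h(p,Q'(y,\cdot))\le2h(p,Q(y,\cdot))+4T^{-2}$, we obtain $I(T)=\Omega(\varepsilon T/L)$. This proves Lemma 6.

**Proof of Theorem 7.** Choose $c_4$ to absorb the factor in Theorem 5 and the approximation factor in App. A. With Lemma 6, a Markov source is then accepted with probability at least $2/3$.

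Suppose an $\varepsilon$-far source is accepted. Outside the failure events, Theorem 4 gives $I(T)\lesssim n^{7/4}$, with an exponent independent of $c_5$. Lemma 6 gives $I(T)=\Omega(\Lambda_5n^{7/4}/L)$. These bounds are incompatible once $c_5$ is large. The running time is given in App. A. ∎

## G Proof of Theorem 8

We use the following result of Canonne et al. (2018). Call a law on $[m]^3$ *conditionally independent* if its first and third coordinates are independent given the second. There is an absolute $\varepsilon_0>0$ such that $\Omega(m^{7/4})$ independent samples are needed to distinguish, with probability $2/3$, such a law from one at total variation distance at least $\varepsilon_0$ from all of them.

Let $m=\lfloor(n-1)/3\rfloor$ and $\delta=8\varepsilon/\varepsilon_0^2\le1$. Given a law $\pi$ on $[m]^3$, build a source on a hub $o$ and three disjoint copies of $[m]$. At the hub, it stays with probability $1-\delta$. Otherwise it makes a tour $o\to x\to y\to z\to o$ with $(x,y,z)\sim\pi$.

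This is a second-order source, with tour transitions $\pi(y\mid x)$ and $\pi(z\mid x,y)$. Contexts ending in a middle symbol $y$ that cannot occur in a tour use $\pi(z\mid y)$. Remaining undefined conditionals are uniform, and spare symbols lead to $o$. If $\pi$ is conditionally independent, the source is Markov.

Suppose instead that $\pi$ is $\varepsilon_0$-far. Its Bhattacharyya coefficient with every conditionally independent law is then at most $\sqrt{1-\varepsilon_0^2}$. Fix $Q$ and put $q=Q(o,o)$. Under $M_Q$, staying at the hub has weight $f_1=\sqrt{(1-\delta)q}$. The product $Q(o,x)Q(x,y)Q(y,z)$ is at most $1-q$ times a conditionally independent law. So tours have total weight
$$f_4\le\sqrt{\delta(1-q)(1-\varepsilon_0^2)}.$$

Suppose $\rho=\rho(M_Q)>0$, and take a nonnegative eigenvector. It has a common value on contexts ending in $o$. This value is positive, since every path reaches $o$ within four steps. Hence $1=f_1/\rho+f_4/\rho^4$. As $\rho\le1$, Cauchy–Schwarz gives
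$$\rho^4\le f_1+f_4\le\sqrt{1-\delta\varepsilon_0^2}.$$
Thus $\rho\le1-\delta\varepsilon_0^2/8=1-\varepsilon$, and the source is $\varepsilon$-far from Markov.

A trajectory of length $T$ from context $(o,o)$ can be simulated with at most $\delta T$ samples of $\pi$ in expectation. Repeat the test a constant number of times, take a majority, and stop if the sample count exceeds a large constant times $\delta T$. This tests conditional independence with $O(\delta T)$ samples. Therefore $T=\Omega(m^{7/4}/\delta)=\Omega(n^{7/4}/\varepsilon)$. ∎
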